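# MINIMAL DISPLACEMENT, TURNING, AND THE LIMITS OF DYNAMICAL ISOMETRY IN HYPERBOLIC RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a hyperbolic residual network move all of its inputs and remain well conditioned? Recent propagation guarantees bound the speed and turning of one reference trajectory. We determine the cost of imposing these bounds on every input. Consider a simply connected complete manifold of dimension at least two and curvature at most $-\kappa^2$. We prove that a $C^1$ self-map with bounded displacement that moves every point by at least $m/\kappa$ has bi-Lipschitz distortion at least $e^m$. Equality occurs on hyperbolic space in every such dimension. From this we compute the least distortion of a hyperbolic network whose dimensionless steps lie in $[z_-,z_+]$ and whose turning is at most $\delta$ at every input. The optimum grows exponentially with depth when $\delta<2\tanh(z_-/2)$ and quadratically at that value, with an exact formula at each depth. For larger $\delta$ it eventually equals one. Up to a constant factor, the lower bound also holds on balls of radius proportional to depth, and this order of radius is necessary when $z_-<z_+$.

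## 1 INTRODUCTION

A network has dynamical isometry when the singular values of its input-output Jacobian stay near one (Pennington et al., 2017). In Euclidean space this property is compatible with any amount of transport. A constant residual field moves every input in a straight line, and its Jacobian is the identity at every depth.

Anonymous (2026) studies residual layers $F_\ell(x)=\exp_x(hV_\ell(x))$ on hyperbolic space of curvature $-\kappa^2$. That work bounds the speed, the turning, and the covariant derivative of the residual field along a reference trajectory, and identifies a transition between contraction and expansion. It records two limitations. Neutral growth at the transition is not dynamical isometry, and the guarantees concern only one input and a small neighborhood of it.

We ask whether a better choice of residual fields could remove both limitations. We keep the speed and turning bounds, require them at every input, and leave the fields otherwise arbitrary. For small turning the answer is no, and we find exactly how close one can come.

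Our first result concerns maps rather than networks. Let $K(F)$ be the supremum of the largest singular value of $DF$ divided by the infimum of the smallest. In dimension at least two, every $C^1$ map with bounded displacement satisfies

$$K(F)\ \ge\ \exp\Big(\kappa\inf_x \operatorname{dist}(x,F(x))\Big).$$

This is an approximate fixed point theorem. A network with bounded residual fields and distortion $K$ must move some input by little more than $\kappa^{-1}\log K$, whatever its depth. The proof examines the triangles formed by an input, its output, and a fixed point $p$. A degree argument locates a large region where no input lies on the segment from $p$ to its output. In that region, minimizing one Gromov product tests the largest singular value, and maximizing the complementary product tests the smallest.

Our contributions are as follows.

1. We prove the inequality above for variable curvature at most $-\kappa^2$, with a quantitative version on balls. On hyperbolic space it is attained for every division of the distortion between expansion and contraction.
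2. For hyperbolic networks obeying the speed and turning bounds at every input, we identify the critical turning budget $2\tanh(z_-/2)$. At and below it, we compute the optimal distortion at every depth.
3. Below that budget, we show that each such infinite network has either exploding or vanishing singular values at the full exponential rate.
4. For positive turning below that budget and $z_-<z_+$, we determine the order of the largest ball that can be kept well conditioned, both at one depth and uniformly in depth.

## 2 RELATED WORK

**Signal propagation.** Mean-field and random-matrix analyses describe when Euclidean networks preserve signals and Jacobian spectra (Schoenholz et al., 2017; Pennington et al., 2017; Tarnowski et al., 2019). Anonymous (2026) gives deterministic results for the Riemannian residual layers of Katsman et al. (2023). We take the speed and turning conditions from Theorem 4.2 and Proposition 4.3 of Anonymous (2026). Its expansion bounds require a nearly prescribed covariant derivative. Ours assume nothing about that derivative, but constrain many trajectories.

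**Stable layers on manifolds.** Ghirardelli et al. (2025) give conditions for geodesic Euler steps to be nonexpansive. Murari et al. (2026) build 1-Lipschitz layers from Busemann functions, and Alvarado (2026) surveys upper bounds on sensitivity. These results control the largest singular value. We bound the spread of the singular values from below. A Busemann flow is one endpoint of our extremal family.

**Maps fixing the ideal boundary.** Teichmüller (1944) and Krzyż (1968) found how far a quasiconformal map of the disk with identity boundary values can move a point. Manojlović & Vuorinen (2011) and Vuorinen & Zhang (2014) treat higher dimensions, and Shchur (2013) treats quasi-isometries. These are the closest geometric results we know. They bound the *largest* displacement and force distortion polynomial in it, so in our setting they give bounds polynomial in depth. We bound the *smallest* displacement and obtain a sharp exponential law. The case $K=1$ reflects the classical absence of nontrivial Clifford translations in negative curvature (Bridson & Haefliger, 1999, Chapter II.6).

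**Fixed point and comparison methods.** For nonexpansive maps of Hadamard manifolds, Gaubert & Vigeral (2012), building on Karlsson (2001), find a horofunction that decreases everywhere by at least the minimal displacement. On hyperbolic space, the nonexpansive case of our global inequality follows readily from this. Our maps may expand. We use the degree argument for uniqueness of fixed points of Kellogg (1976) and the distance penalty of Ekeland (1974). Lemma A.3 is a comparison of Cauchy–Schur type, which we prove with the Ptolemy inequality studied by Miao & Schroeder (2012). Its critical polygon is the familiar one inscribed in a horocycle.

## 3 PRELIMINARIES

**Geometry.** Throughout, $M$ is a complete, simply connected Riemannian manifold of dimension $d\ge2$ and sectional curvature at most $-\kappa^2<0$. We write $\rho$ for distance, $[x,y]$ for geodesic segments, and $B(p,R)$ for open balls. The space of constant curvature $-\kappa^2$ is $\mathbb H^d_\kappa$. Rescaling the metric does not change singular values, so all proofs and coordinate formulas take $\kappa=1$.

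We use three standard comparison facts (Bridson & Haefliger, 1999; Lee, 2018).

**(C1)** The angles of a geodesic triangle are at most those of the triangle in $\mathbb H^2$ with the same side lengths.

**(C2)** Fix $p$ and let $u(y)=\log_p(y)/\rho(p,y)$. For $r>0$, let $\pi_r$ be the identity on $\overline B(p,r)$ and equal to $\exp_p(ru(y))$ outside it. When $\rho(p,y)>r$,

$$\|Du(y)\|\le\frac1{\sinh\rho(p,y)},\qquad \|D\pi_r(y)\|\le\frac{\sinh r}{\sinh\rho(p,y)}\le e^{r-\rho(p,y)}.$$

Both bounds hold because $\|J(t)\|/\sinh t$ is nondecreasing for a normal Jacobi field with $J(0)=0$.

**(C3)** The function $S(x,y)=\sinh(\rho(x,y)/2)$ satisfies

$$S(x_1,x_3)S(x_2,x_4)\le S(x_1,x_2)S(x_3,x_4)+S(x_1,x_4)S(x_2,x_3).$$

In the upper half-plane, $S(x,y)=|x-y|/(2\sqrt{\operatorname{Im}x\operatorname{Im}y})$, so this is the Euclidean Ptolemy inequality. It passes to $M$ because each quadrilateral has a counterpart in $\mathbb H^2$ with the same sides and no shorter diagonals (Bridson & Haefliger, 1999, II.1.11).

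**Residual networks.** Let $h>0$, let each $V_\ell$ be a $C^1$ vector field, and set

$$F_\ell(x)=\exp_x(hV_\ell(x)),\qquad \Phi_L=F_{L-1}\circ\cdots\circ F_0,\qquad x_\ell=\Phi_\ell(x_0).$$

Write $z_\ell=\kappa h\|V_\ell(x_\ell)\|$, let $e_\ell$ be the unit direction of $V_\ell(x_\ell)$, and let $P_\ell$ be parallel transport along $[x_\ell,x_{\ell+1}]$. Fix $0<z_-\le z_+<\infty$ and $0\le\delta<2$. A network is *admissible* on a set if every trajectory starting there satisfies, at every layer,

$$z_-\le z_\ell\le z_+,\qquad \|e_{\ell+1}-P_\ell e_\ell\|\le\delta.\tag{1}$$

The second condition says that each turning angle $\theta$ obeys $2\sin(\theta/2)\le\delta$.

**Distortion.** Singular values are taken in orthonormal frames. For a $C^1$ map $F:M\to M$, define

$$\sigma_+(F)=\sup_x\sigma_{\max}(DF(x)),\qquad \sigma_-(F)=\inf_x\sigma_{\min}(DF(x)),\qquad K(F)=\frac{\sigma_+(F)}{\sigma_-(F)}.$$

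We put $K(F)=\infty$ if $\sigma_-(F)=0$. If $\sigma_-(F)>0$, Hadamard's global inverse theorem makes $F$ a diffeomorphism, and

$$\sigma_-(F)\,\rho(x,y)\le\rho(F(x),F(y))\le\sigma_+(F)\,\rho(x,y).\tag{2}$$

## 4 A SHARP TRADE-OFF BETWEEN DISPLACEMENT AND DISTORTION

We begin with the local form of the inequality.

**Theorem 4.1.** *Let $F:B(p,R)\to M$ be $C^1$, and let $\lambda,\mu\ge0$. Suppose that at every $x\in B(p,R)$ the singular values of $DF(x)$ lie in $[e^{-\mu},e^\lambda]$ and*

$$m\le\kappa\rho(x,F(x))\le Z.$$

*If $\kappa R\ge15(Z+1)$, then*

$$\lambda+\mu\ \ge\ m-\frac{30(Z+1)}{\kappa R}.$$

*Proof.* See Appendix A.1. □

**Corollary 4.2.** *Let $F:M\to M$ be $C^1$. Suppose that $\rho(x,F(x))$ is bounded, or more generally is $o(\rho(p,x))$ as $x\to\infty$. Then*

$$K(F)\ge\exp\Big(\kappa\inf_x\rho(x,F(x))\Big).$$

*Proof.* Assume $K(F)<\infty$. Since $\rho(F(p),F(x))/\rho(p,x)\to1$, equation 2 gives $\sigma_-\le1\le\sigma_+$. Apply Theorem 4.1 with $\lambda=\log\sigma_+$ and $\mu=-\log\sigma_-$, and let $R\to\infty$. □

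Some growth condition is needed. A hyperbolic translation is an isometry with positive minimal displacement, and its displacement grows linearly away from its axis.

The quantity $K(F)$ may compare singular values at different inputs. In the hyperbolic plane they can be compared at the same input.

**Proposition 4.3.** *If $F$ is an orientation-preserving $C^1$ diffeomorphism of $\mathbb H^2_\kappa$ with bounded displacement, then*

$$\sup_x\frac{\sigma_{\max}(DF(x))}{\sigma_{\min}(DF(x))}\ge\exp\Big(\kappa\inf_x\rho(x,F(x))\Big).$$

*Proof.* See Appendix A.2. □

### 4.1 RESIDUAL NETWORKS THAT ATTAIN THE BOUND

Use upper half-space coordinates $(s,w,t)\in\mathbb R\times\mathbb R^{d-2}\times(0,\infty)$ on $\mathbb H^d$. For $\zeta=\alpha+i\beta$ in the upper half-plane, put

$$A_\zeta(s,w,t)=(s+\alpha t,\ w,\ \beta t).$$

Given a polygon $\zeta_0=i,\zeta_1,\zeta_2,\ldots$ in $\mathbb H^2$, define smooth residual layers by

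$$F_\ell=A_{\zeta_{\ell+1}}\circ A_{\zeta_\ell}^{-1},\qquad V_\ell(x)=h^{-1}\log_xF_\ell(x).\tag{3}$$

**Proposition 4.4.** *Every trajectory of the network in equation 3 is congruent to the polygon $(\zeta_\ell)$. Put $m=\rho(i,\zeta_L)$ and $\beta=\operatorname{Im}\zeta_L$. Then $\Phi_L$ moves every input by exactly $m$, and at every input its extreme singular values are $\beta^{-1/2}e^{\pm m/2}$. In particular, $K(\Phi_L)=e^m$.*

*Proof.* See Appendix A.2. □

Rotating the polygon about $i$ gives $\log\beta$ any value in $[-m,m]$. The singular values can therefore be made to span $[e^{-\mu},e^\lambda]$ for any $\lambda,\mu\ge0$ with $\lambda+\mu=m$.

### 4.2 THE EXACT OPTIMUM UNDER SPEED AND TURNING BOUNDS

Define

$$\delta_*=2\tanh(z_-/2),\qquad \omega=\sqrt{1-\delta^2/4}\,\cosh(z_-/2).$$

Then $\omega\ge1$ exactly when $\delta\le\delta_*$. In that case set

$$\Lambda=2\operatorname{arcosh}\omega,\qquad m_L=2\operatorname{arsinh}\big(\sinh(z_-/2)\,U_{L-1}(\omega)\big).$$

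Here $U_{L-1}(\omega)=\sinh(L\Lambda/2)/\sinh(\Lambda/2)$ is the Chebyshev polynomial of the second kind, with $U_{L-1}(1)=L$. Since $\Lambda\le z_-$, we have $m_L\ge L\Lambda$.

**Theorem 4.5.** *Let $K_L^*$ be the infimum of $K(\Phi_L)$ over depth-$L$ networks that are admissible on all of $\mathbb H^d_\kappa$.*

1. *If $\delta\le\delta_*$, then for every $L\ge1$,*
$$K_L^*=e^{m_L}.$$
*More precisely, for $\lambda,\mu\ge0$, such a network with all singular values of $D\Phi_L$ in $[e^{-\mu},e^\lambda]$ exists if and only if $\lambda+\mu\ge m_L$. The necessity holds on every $M$.*
2. *If $\delta>\delta_*$, then $K_L^*=1$ for every $L\ge\pi/\arccos\omega$. There is also an infinite network, admissible everywhere, with $\sup_LK(\Phi_L)<\infty$.*

*Proof.* See Appendix A.3. □

The three regimes are thus

$$K_L^*=\Theta(e^{L\Lambda})\ \ (\delta<\delta_*),\qquad K_L^*\sim4L^2\sinh^2(z_-/2)\ \ (\delta=\delta_*),\qquad K_L^*=1\text{ eventually}\ \ (\delta>\delta_*).$$

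Without turning, $K_L^*=e^{Lz_-}$. None of these values depends on $d$ or $z_+$.

A network designed for one depth can divide its distortion evenly between expansion and contraction. A fixed infinite network cannot sustain that division.

**Proposition 4.6.** *Let $\delta<\delta_*$, and fix an infinite network that is admissible on all of $\mathbb H^d_\kappa$. There is a constant $C$, depending on the network, such that*

$$\sigma_+(\Phi_L)\ge C^{-1}e^{L\Lambda}\ \text{ for all }L,\qquad\text{or}\qquad\sigma_-(\Phi_L)\le Ce^{-L\Lambda}\ \text{ for all }L.$$

*Proof.* See Appendix A.3. □

### 4.3 THE SIZE OF WELL-CONDITIONED NEIGHBORHOODS

We now require equation 1 only on a ball of inputs.

**Theorem 4.7.** *Let $M=\mathbb H^d_\kappa$, $z_-<z_+$, and $0<\delta<\delta_*$.*

1. *Suppose that a network is admissible on $B(p,R)$, with the singular values of $D\Phi_L$ in $[e^{-\mu},e^\lambda]$ there, where $\lambda,\mu\ge0$. If $\kappa R\ge15(Lz_++1)$, then $\lambda+\mu\ge m_L-2$.*
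2. *If $\kappa R\le L(z_+-z_-)/2$, some depth-$L$ network is admissible on $B(p,R)$ and agrees there with an isometry.*
3. *For $\lambda\ge0$, let $R^*(\lambda)$ be the supremum of the radii of balls on which some infinite network is admissible and has the singular values of every $D\Phi_L$ in $[e^{-\lambda},e^\lambda]$. For a constant $C$ depending only on $z_-$, $z_+$, and $\delta$,*
$$\lambda-C\le\kappa R^*(\lambda)\le C(\lambda+1).$$

*Proof.* See Appendix B. □

## 5 NUMERICAL VALUES

We evaluate the formulas at parameters used by Anonymous (2026). No experiment is involved.

The contracting configuration there has $\kappa=0.6$, $z_-=0.588$, $z_+=0.612$, $\delta\le0.01$, and $L=80$. This gives $\delta_*\approx0.572$ and $\Lambda>0.587$. Any network obeying those speed and turning bounds at all inputs has distortion above $10^{20}$.

At the aligned threshold $z\approx1.044$, the reference singular values are $1$ and $(1-b)^L$, where $b$ is the longitudinal damping. A network with that speed and no turning at every input can have this spectrum everywhere only if $b\ge1-e^{-z}\approx0.65$. The value used there is $b=0.3$.

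## 6 CONCLUSIONS AND FUTURE WORK

In negative curvature, a map with bounded displacement that moves every input must distort exponentially in its smallest displacement. For hyperbolic residual networks with speed and turning bounds at every input, this determines the best possible conditioning. Bounded distortion at all depths is possible exactly when the turning budget exceeds $2\tanh(z_-/2)$, which is enough for trajectories to circle back.

Two questions remain. One is the optimal distortion for radii between those in parts 1 and 2 of Theorem 4.7. The other is the sharp form of Proposition 4.3 for $d\ge3$.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A DEFERRED PROOFS

### A.1 The displacement inequality

Fix $p$, and consider the Gromov product

$$\Gamma(x,y)=\tfrac12\big(\rho(x,y)+\rho(x,p)-\rho(y,p)\big).$$

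It is nonnegative, vanishes exactly when $x\in[p,y]$, and satisfies $\Gamma(x,y)+\Gamma(y,x)=\rho(x,y)$. For $t\ge0$ let

$$g(t)=\operatorname{arcosh}(e^t).$$

This function is increasing, with $g(0)=0$ and $g(t)\le t+\log2$. For $t>0$ its derivative is $(1-e^{-2t})^{-1/2}$.

**Lemma A.1.** *Let $H$ be a $C^1$ map into $M$ defined near $x$, and let $y=H(x)$. Suppose that $x,y,p$ are distinct and $\Gamma(x,y)>0$. Then the gradient of $x'\mapsto g(\Gamma(x',H(x')))$ at $x$ has norm at least*

$$1-e^{-\Gamma(y,x)}\|DH(x)\|.$$

*Proof.* Let $\alpha$ and $\beta$ be the angles of the triangle $xyp$ at $x$ and $y$. The gradient of $\Gamma$ in its first argument is minus half the sum of the unit vectors from $x$ toward $y$ and $p$. Its norm is $\cos(\alpha/2)$. The gradient in the second argument is half the difference of the unit vectors from $y$ toward $p$ and $x$. Its norm is $\sin(\beta/2)$. By (C1), the gradient of $\Gamma(\cdot,H(\cdot))$ has norm at least

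$$\cos(\bar\alpha/2)-\|DH(x)\|\sin(\bar\beta/2),\tag{4}$$

where $\bar\alpha$ and $\bar\beta$ are the comparison angles.

Put $\psi=\Gamma(x,y)$, $\phi=\Gamma(y,x)$, and $\chi=\rho(x,p)-\psi\ge0$. The sides $xy$, $xp$, and $yp$ have lengths $\psi+\phi$, $\psi+\chi$, and $\phi+\chi$. The hyperbolic half-angle formulas read

$$\cos^2\frac{\bar\alpha}2=\frac{\sinh\psi}{\sinh(\psi+\phi)}\cdot\frac{\sinh(\psi+\chi+\phi)}{\sinh(\psi+\chi)},\qquad \sin^2\frac{\bar\beta}2=\frac{\sinh\psi}{\sinh(\psi+\phi)}\cdot\frac{\sinh\chi}{\sinh(\chi+\phi)}.$$

Since $\sinh(t+\phi)\ge e^\phi\sinh t$, the two second factors are at least $e^\phi$ and at most $e^{-\phi}$, respectively. Hence

$$\sin\frac{\bar\beta}2\le e^{-\phi}\cos\frac{\bar\alpha}2,\qquad \cos^2\frac{\bar\alpha}2\ge\frac{e^\phi\sinh\psi}{\sinh(\psi+\phi)}\ge1-e^{-2\psi}.$$

The claim is trivial if $e^{-\phi}\|DH(x)\|>1$. Otherwise expression 4 is at least $\sqrt{1-e^{-2\psi}}\,(1-e^{-\phi}\|DH(x)\|)$. Multiplying by $g'(\psi)$ finishes the proof. □

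**Lemma A.2.** *Let $F:B(p,R)\to M$ be $C^1$, with $\|DF\|\le e^\lambda$ and $\rho(x,F(x))\ge m>\lambda\ge0$. For each $r\in(0,R)$, exactly one point $\gamma(r)$ at distance $r$ from $p$ satisfies $\gamma(r)\in[p,F(\gamma(r))]$. The curve $\gamma$ is $C^1$, and*

$$\|\gamma'\|^2\le\big(1-e^{2(\lambda-m)}\big)^{-1}.$$

*Proof.* Because $F$ has no fixed point, the points in question are exactly the fixed points of $\pi_r\circ F$. At such a point $x$ we have $\rho(p,F(x))\ge r+m$. By (C2), $\pi_r\circ F$ is $C^1$ near $x$, and its differential at $x$ has norm at most $e^{\lambda-m}<1$.

Work in normal coordinates at $p$, and choose $r'\in(r,R)$. The image of $\pi_r\circ F$ lies in $\overline B(p,r)$, so $\mathrm{id}-\pi_r\circ F$ has Brouwer degree one on $B(p,r')$. At each zero its differential is the identity minus a matrix of spectral radius below one, and so has positive determinant. There is therefore exactly one zero.

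The implicit function theorem shows that $\gamma$ is $C^1$. Differentiating $\gamma(r)=\pi_r(F(\gamma(r)))$ gives

$$\gamma'=n+D\pi_r\,DF\,\gamma',$$

where $n$ is the outward unit radial vector. The second term is tangent to the sphere of radius $r$. Thus $\|\gamma'\|^2\le1+e^{2(\lambda-m)}\|\gamma'\|^2$. □

*Proof of Theorem 4.1.* Set $\varepsilon=15(Z+1)/R\le1$ and $T=2R/15$. Then

$$7T<R,\qquad T\ge2(Z+1),\qquad \frac{\varepsilon T}2=Z+1>g(Z),\qquad 1-e^{-\varepsilon}>\frac\varepsilon2\ge\frac1T.\tag{5}$$

Suppose, for a contradiction, that $m>\lambda+\mu+2\varepsilon$. Define

$$\psi(x)=\Gamma(x,F(x)),\qquad\phi(x)=\Gamma(F(x),x).$$

Both functions are nonnegative, and $m\le\psi+\phi\le Z$.

*Step 1: a large ball on which $\psi>0$.* By Lemma A.2 and equation 5, $\|\gamma'\|\le\sqrt T$. By (C2), the spherical curve $u\circ\gamma$, restricted to $[T,7T]$, has length at most

$$\sqrt T\int_T^\infty\frac{dr}{\sinh r}=\sqrt T\log\frac{e^T+1}{e^T-1}\le\frac{2\sqrt T}{e^T-1}\le\frac2{\sqrt T}<\frac\pi2.$$

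Let $w=\exp_p(-4T\,u(\gamma(4T)))$. For $r\in[T,7T]$, the angle at $p$ between $w$ and $\gamma(r)$ is obtuse, so $\rho(w,\gamma(r))\ge4T$. The ball $\overline B(w,3T)$ lies in the shell $T\le\rho(p,\cdot)\le7T$, and therefore misses $\gamma$. Thus $\psi>0$ on this ball. The points $x,F(x),p$ are distinct there, because $m>0$ and $T>Z$.

*Step 2: $\psi>\mu+\varepsilon$ on $\overline B(w,2T)$.* Fix $x_1\in\overline B(w,2T)$, and let $x_2$ minimize

$$g(\psi(x))+\tfrac\varepsilon2\rho(x,x_1)$$

over $\overline B(x_1,T)$. Then $\psi(x_2)\le\psi(x_1)$. By equation 5, the values on the boundary exceed the value at $x_1$, so $x_2$ is interior. The penalty is $\varepsilon/2$-Lipschitz, and hence $\|\nabla(g\circ\psi)(x_2)\|\le\varepsilon/2$. Lemma A.1, applied to $F$, gives

$$1-e^{\lambda-\phi(x_2)}\le\varepsilon/2<1-e^{-\varepsilon}.$$

It follows that $\phi(x_2)<\lambda+\varepsilon$, and

$$\psi(x_1)\ge\psi(x_2)\ge m-\phi(x_2)>\mu+\varepsilon.$$

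*Step 3: $\phi(x_3)>0$ for some $x_3\in B(w,2)$.* Otherwise $F(x)\in[p,x]$ throughout $B(w,2)$. Let $y=F(w)$ and $r=\rho(p,y)>0$, and let $H$ be the local inverse of $F$ taking $y$ to $w$. Then $\pi_r\circ H$ is the identity near $y$ on the sphere of radius $r$ about $p$. That sphere has dimension $d-1\ge1$, so $\|D(\pi_r\circ H)(y)\|\ge1$. But $\rho(p,w)\ge r+m$, so (C2) bounds this norm by $e^{\mu-m}<1$.

*Step 4: the contradiction.* Let $x_4$ maximize

$$g(\phi(x))-\tfrac\varepsilon2\rho(F(x),F(x_3))$$

over $\overline B(w,2T)$. The value at $x_3$ is positive. On the boundary,

$$\rho(F(x),F(x_3))\ge2T-2-2Z\ge T,$$

so the values there are negative by equation 5. Hence $x_4$ is interior and $\phi(x_4)>0$.

Let $H$ now be the local inverse of $F$ taking $y_4=F(x_4)$ to $x_4$. Since $\phi(H(y))=\Gamma(y,H(y))$, the function

$$y\mapsto g(\Gamma(y,H(y)))-\tfrac\varepsilon2\rho(y,F(x_3))$$

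has a local maximum at $y_4$. The gradient of its first term there has norm at most $\varepsilon/2$. By Lemma A.1, applied to $H$, and by Step 2, that norm is at least

$$1-e^{\mu-\psi(x_4)}>1-e^{-\varepsilon}>\varepsilon/2.$$

This contradiction proves $m\le\lambda+\mu+2\varepsilon$. □

### A.2 The planar bound and the extremal maps

*Proof of Proposition 4.3.* We use the classical length–area method in the Poincaré disk. Let $m$ be the infimum of the displacement and $k$ the supremum of the condition number. We may assume that $m>0$ and $k<\infty$. The function $f(\zeta)=F(\zeta)-\zeta$ satisfies

$$|f|=S(\zeta,F(\zeta))\sqrt{(1-|\zeta|^2)(1-|F|^2)}.$$

It never vanishes, so it has a single-valued logarithm. Bounded displacement makes $1-|F|$ comparable to $1-|\zeta|$. Hence $\log|f|=\log(1-|\zeta|)+O(1)$.

Apply the identity $\partial_r+ir^{-1}\partial_\theta=2e^{-i\theta}\partial_{\bar\zeta}$ to $\log f$ and integrate around a circle. The angular derivative integrates to zero, which leaves

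$$\Big|\frac d{dr}\int_0^{2\pi}\log|f|\,d\theta\Big|\le\int_0^{2\pi}\frac{2|F_{\bar\zeta}|}{|f|}\,d\theta.$$

The disk model is conformal, and $2|F_{\bar\zeta}|$ is the difference of the Euclidean singular values of $DF$. Thus $2|F_{\bar\zeta}|\le(k^{1/2}-k^{-1/2})\sqrt J$, where $J$ is the Euclidean Jacobian determinant.

Fix $r_0\in(0,1)$ and integrate from $r_0$ to $r$, using $dr\,d\theta\le dA/r_0$. Write $n=-\log(1-r)$. The Cauchy–Schwarz inequality gives

$$2\pi n-O(1)\le\frac{k^{1/2}-k^{-1/2}}{r_0\sinh(m/2)}\Big(\int_{|\zeta|<r}\frac{dA}{1-|\zeta|^2}\Big)^{1/2}\Big(\int_{|\zeta|<r}\frac{J\,dA}{1-|F|^2}\Big)^{1/2}.$$

The first integral is $\pi n+O(1)$. The second is at most $\pi n+O(1)$, by a change of variables and bounded displacement. Letting $r\to1$ and then $r_0\to1$ yields $k^{1/2}-k^{-1/2}\ge2\sinh(m/2)$, that is, $k\ge e^m$. □

*Proof of Proposition 4.4.* The layers telescope, so $\Phi_\ell=A_{\zeta_\ell}$. For fixed $x$, the map $\zeta\mapsto A_\zeta(x)$ is an isometry from $\mathbb H^2$ onto a totally geodesic vertical half-plane, and it sends $i$ to $x$. This proves the claims about trajectories and displacement.

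Write $\zeta_L=\alpha+i\beta$. In the orthonormal coordinate frames, ordered as $(s,t,w)$,

$$D\Phi_L=\frac1\beta\begin{pmatrix}1&\alpha\\0&\beta\end{pmatrix}\oplus\frac1\beta I_{d-2}.$$

The first block has determinant $1/\beta$ and squared Frobenius norm $(1+\alpha^2+\beta^2)/\beta^2=2\cosh(m)/\beta$. Its singular values are therefore $\beta^{-1/2}e^{\pm m/2}$. The remaining singular value $1/\beta$ lies between them, because $|\log\beta|\le m$. □

### A.3 Networks with bounded turning

**Lemma A.3.** *If $\delta\le\delta_*$, every trajectory in $M$ satisfying equation 1 has $\rho(x_0,x_L)\ge m_L$.*

*Proof.* Put $c=\sqrt{1-\delta^2/4}$, $t_\ell=z_\ell/2$, and $s_\ell=S(x_0,x_\ell)$. For $\ell\ge1$, let $\theta$ be the turning angle at $x_\ell$, so that $\cos(\theta/2)\ge c$. By (C1) and the law of cosines,

$$\cosh\rho(x_{\ell-1},x_{\ell+1})\ge\cos^2(\theta/2)\cosh(z_{\ell-1}+z_\ell)+\sin^2(\theta/2)\cosh(z_{\ell-1}-z_\ell).$$

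Subtracting one from both sides shows that $S(x_{\ell-1},x_{\ell+1})\ge c\sinh(t_{\ell-1}+t_\ell)$. Applying (C3) to $x_0,x_{\ell-1},x_\ell,x_{\ell+1}$ now gives

$$c\,s_\ell\sinh(t_{\ell-1}+t_\ell)\le s_{\ell-1}\sinh t_\ell+s_{\ell+1}\sinh t_{\ell-1}.\tag{6}$$

Define $y_0=1$ and $y_{\ell+1}=(c\,s_{\ell+1}\cosh t_\ell-s_\ell)/\sinh t_\ell$. Equation 6 becomes

$$s_{\ell+1}\ge c\,s_\ell\cosh t_\ell+y_\ell\sinh t_\ell,$$

which also holds for $\ell=0$. Substituting this into the definition of $y_{\ell+1}$, we obtain the entrywise inequality

$$\begin{pmatrix}s_{\ell+1}\\y_{\ell+1}\end{pmatrix}\ge N(t_\ell)\begin{pmatrix}s_\ell\\y_\ell\end{pmatrix},\qquad N(t)=\begin{pmatrix}c\cosh t&\sinh t\\ \dfrac{c^2\cosh^2t-1}{\sinh t}&c\cosh t\end{pmatrix}.$$

The lower left entry equals $c^2\sinh t-(1-c^2)/\sinh t$, so all entries increase with $t$. The entries of $N=N(z_-/2)$ are nonnegative because $\omega\ge1$. By induction, $(s_L,y_L)^\top\ge N^L(0,1)^\top$.

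The matrix $N$ has determinant one and trace $2\omega$. By the Cayley–Hamilton theorem, with $U_{-1}=0$,

$$N^L=U_{L-1}(\omega)N-U_{L-2}(\omega)I.\tag{7}$$

Hence $s_L\ge\sinh(z_-/2)U_{L-1}(\omega)$. □

*Proof of Theorem 4.5.* Let $\delta\le\delta_*$. By Lemma A.3, a network that is admissible everywhere moves each input by a distance in $[m_L,Lz_+]$. Corollary 4.2 gives $K(\Phi_L)\ge e^{m_L}$, which proves necessity.

For the constructions, take $\theta\in[0,\pi)$ and let

$$Q=\begin{pmatrix}e^{z_-/2}&0\\0&e^{-z_-/2}\end{pmatrix}\begin{pmatrix}\cos(\theta/2)&\sin(\theta/2)\\-\sin(\theta/2)&\cos(\theta/2)\end{pmatrix}$$

act on the upper half-plane. The second factor is a rotation by $\theta$ about $i$, and the first is a translation by $z_-$ along a geodesic through $i$. So the polygon $\zeta_\ell=Q^\ell i$ has steps $z_-$ and turning angles $\theta$. The trace of $Q$ is $2\omega_\theta$, where $\omega_\theta=\cos(\theta/2)\cosh(z_-/2)$.

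For any $X\in\mathrm{SL}_2(\mathbb R)$,

$$4S(i,Xi)^2=(X_{11}-X_{22})^2+(X_{12}+X_{21})^2.$$

The right side is unchanged when a multiple of $I$ is added to $X$. The analogue of equation 7 for $Q$ therefore gives

$$S(i,\zeta_L)=\sinh(z_-/2)\,|U_{L-1}(\omega_\theta)|.$$

By Proposition 4.4, the network built from this polygon is admissible everywhere whenever $\omega_\theta\ge\omega$.

If $\delta\le\delta_*$, choose $\omega_\theta=\omega$, so that $\rho(i,\zeta_L)=m_L$. Rotating the polygon about $i$ realizes every $\lambda,\mu\ge0$ with $\lambda+\mu=m_L$. This proves sufficiency.

If $\delta>\delta_*$ and $L\ge\pi/\arccos\omega$, choose $\omega_\theta=\cos(\pi/L)\ge\omega$. Then $U_{L-1}(\omega_\theta)=0$, so $\zeta_L=i$ and $\Phi_L$ is the identity. Choosing $\omega_\theta=\omega$ instead gives $|U_{L-1}(\omega)|\le(1-\omega^2)^{-1/2}$ for all $L$, and hence bounded distortion. □

*Proof of Proposition 4.6.* Lemma A.3, applied from each starting layer, gives

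$$\Lambda|k-\ell|\le\rho(x_k,x_\ell)\le z_+|k-\ell|.$$

By the stability of quasi-geodesics (Bridson & Haefliger, 1999, III.H.1.7 and III.H.3.1), the trajectory of $x$ converges to an ideal point $\xi(x)$. It stays within a distance $C_0$ of the ray from $x$ to $\xi(x)$, with $C_0$ independent of $x$.

Suppose that the first alternative fails for every $C$. Bounded displacement gives $\sigma_+(\Phi_L)\ge1$, so $\sigma_+(\Phi_L)e^{-L\Lambda}\to0$ along a sequence of depths tending to infinity. Fix inputs $x,x'$ at distance $r$. The curve $\Phi_L([x,x'])$ has length at most $r\sigma_+(\Phi_L)$ and stays at distance at least $L\Lambda-r$ from $x$. By (C2), for large $L$ it subtends at $x$ an angle of at most

$$r\sigma_+(\Phi_L)/\sinh(L\Lambda-r).$$

This tends to zero along the sequence, so $\xi(x)=\xi(x')$.

Place the common ideal point at infinity in the upper half-space. The logarithm of the height is 1-Lipschitz, so for every $L$ the map $\Phi_L$ multiplies every height by at least $e^{L\Lambda-2C_0}$.

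Fix $L$. We may assume $\sigma_-(\Phi_L)>0$, so that $\Phi_L$ is a diffeomorphism. Take a horizontal segment of Euclidean length $n$ at height one. Its preimage has hyperbolic length at most $n/\sigma_-(\Phi_L)$ and lies at heights at most $e^{2C_0-L\Lambda}$. Displacements are at most $Lz_+$, so the endpoints of the preimage are horizontally at least $n-2\sinh(Lz_+)$ apart. Therefore

$$n/\sigma_-(\Phi_L)\ge\big(n-2\sinh(Lz_+)\big)e^{L\Lambda-2C_0}.$$

Letting $n\to\infty$ proves the second alternative with $C=e^{2C_0}$. □

## B NEIGHBORHOOD BOUNDS

*Proof of Theorem 4.7.* Part 1 follows from Lemma A.3 and Theorem 4.1, with $m=m_L$ and $Z=Lz_+$.

For part 2, parameterize the hyperboloid by

$$(t,y)\mapsto\big(\sqrt{1+\|y\|^2}\cosh t,\ \sqrt{1+\|y\|^2}\sinh t,\ y\big),\qquad (t,y)\in\mathbb R\times\mathbb R^{d-1},$$

with $p=(0,0)$. Put $m=Lz_-$. The isometry $G(t,y)=(t+m,y)$ has displacement $q=q(y)$ given by

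$$\sinh(q/2)=\sqrt{1+\|y\|^2}\,\sinh(m/2).$$

On $B(p,R)$ we have $\sqrt{1+\|y\|^2}\le\cosh R$, and hence $Lz_-\le q\le m+2R\le Lz_+$.

Let $\Psi_\tau(x)$ be the point at fraction $\tau\in[0,1]$ of $[x,G(x)]$. In ambient coordinates it equals $\big(\sinh((1-\tau)q)\,x+\sinh(\tau q)\,G(x)\big)/\sinh q$. The map $\Psi_\tau$ commutes with shifts of $t$, so for a smooth function $f_\tau$,

$$\Psi_\tau(t,y)=\Big(t+f_\tau(y),\ \frac{\cosh((\tau-\frac12)q)}{\cosh(q/2)}\,y\Big).$$

Since $\cosh^2(q/2)=\cosh^2(m/2)+\|y\|^2\sinh^2(m/2)$, the ratio $\|y\|/\cosh(q/2)$ has positive derivative in $\|y\|$. The factor $\cosh((\tau-\frac12)q)$ is positive and nondecreasing in $\|y\|$. Thus $\Psi_\tau$ is a diffeomorphism onto an open set.

On the image of $\Psi_{\ell/L}$, define

$$hV_\ell(x)=\log_x\big(\Psi_{(\ell+1)/L}\circ\Psi_{\ell/L}^{-1}(x)\big).$$

Extend this field to $\mathbb H^d$ with a smooth cutoff that equals one on $\Psi_{\ell/L}(\overline B(p,R))$. Each trajectory from the ball follows a geodesic with steps $q/L\in[z_-,z_+]$, and $\Phi_L=G$ on the ball.

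For the upper bound in part 3, take $L=\lfloor(2\lambda+2)/\Lambda\rfloor+1$. Then $m_L>2\lambda+2$, so part 1 forces $R<15(Lz_++1)$.

For the lower bound, use upper half-space coordinates $(y,t)$ with $p=(0,1)$. On $B(p,R)$ the slope $\|y\|/t$ is at most $\sinh R$. Let the first $n$ layers be $(y,t)\mapsto(y,e^{z_-}t)$, and let all later layers be the isometry $(y,t)\mapsto e^{z_-}(y,t)$.

The first layers move points vertically with step $z_-$ and reduce the slope to at most $e^{R-nz_-}$. The later layers preserve the slope and have steps at least $z_-$. Their steps and turning angles, including the angle at the switch, are continuous functions of the slope, with values $z_-$ and $0$ at slope zero. Hence equation 1 holds whenever $e^{R-nz_-}\le\varepsilon_0$, for some $\varepsilon_0\in(0,1]$ depending only on $z_-$, $z_+$, and $\delta$.

The least such $n$ satisfies $nz_-\le R+\log(1/\varepsilon_0)+z_-$. At every depth, all singular values lie in $[e^{-nz_-},1]$. Therefore $R^*(\lambda)\ge\lambda-\log(1/\varepsilon_0)-z_-$. □

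## C LIMITATIONS

The network lower bounds require the speed and turning conditions on all inputs or on a large ball. The parameterization of Anonymous (2026) enforces them only along its reference trajectory. Our results limit extensions of that work and do not contradict it. A network may also avoid the obstruction by leaving some inputs in each large ball nearly fixed.

The bounds are worst-case over inputs, and the badly conditioned inputs may carry little probability under a given data distribution. For $d\ge3$ or variable curvature, the two extreme singular values may occur at different inputs. Sharpness is established only in constant curvature, and the constants in the finite-radius statements are not optimized. We make no claim about parameter gradients, training, or accuracy.
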